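\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\Rightarrow}
\DeclareMathOperator{\Var}{Var}
\title{A Short Proof of the Central Limit Theorem for the Hill Estimator\\
in Linear Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wang's central limit theorem for the Hill
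estimator in a linear preferential attachment graph. It covers every
number $m\ge1$ of edges per vertex, every offset $\delta>-m$ and the
full range of ranks in that theorem. The graph is built from
independent pure-birth processes, whose starting times form a clock
that is independent of the graph. Reading the processes at
deterministic ages produces independent observations. Their tail sums
differ from those of the graph by a linear functional of the clock and
a negligible error. The limit for the graph then follows by dividing
one Gaussian characteristic function by another. The argument also
identifies the variance reduction caused by competition for edges as
the variance contributed by the clock.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a preferential attachment graph, arriving vertices favor neighbors
that are already well connected, and the degrees develop a power-law
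tail \citep{BA99,BRST01}. If each arrival brings $m$ edges and a vertex
of degree $j$ has weight $j+\delta$, the extreme-value index of this
tail is $\alpha=m/(2m+\delta)$. It is commonly estimated by the method
of \citet{Hill75}, although the degrees are neither independent nor
identically distributed.

\citet{WR19} established consistency of the Hill estimator for $m=1$.
They represent the degrees as independent birth processes started at
random times. This construction goes back to \citet{AK68} for urns and
was applied to preferential attachment by \citet{AGS08}; see
\citet{BH21} for a version with several edges per vertex. For a normal
limit the starting times cannot simply be replaced by their typical
values, because their fluctuations affect the estimator at leading
order.

\citet{Wang26a} proved asymptotic normality for all $m$ and $\delta$.
The limiting variance is the iid value $\alpha^2$ minus two terms. One
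reflects the heterogeneity of the degrees, as in the theory of
\citet{EH23} for independent observations, and the other reflects
competition for edges. Wang's proof studies a Doob martingale indexed
by the edges. It requires a weighted error bound for the expected
degree counts, couplings that give laws of large numbers for two parts
of the predictable variance, and smoothing and truncation of the test
function. The later analysis of data-driven thresholds in
\citet{Wang26b} builds on these results. We know of no other proof of
the theorem.

We derive the theorem from classical limit theorems for sums of
independent variables. The total attachment weight is deterministic, so
the starting times of the birth processes are independent of the graph.
We show that
\[
 \text{independent sum}
 =\text{graph statistic}-\text{linear functional of the starting times}
 +o_p(1).
\]
The two terms on the right are independent, and both the linear
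functional and the left side are asymptotically normal. This forces the
graph statistic to be asymptotically normal, with the difference of the
two variances. Removing an independent Gaussian term in this way is the
de-Poissonization device used in geometric probability by \citet{KL96}
and \citet{PY01}. Our contribution is to establish the displayed
relation for preferential attachment, where it follows from the
monotonicity of birth processes. No result of \citet{Wang26a} is
assumed.

Section~\ref{sec:model} recalls the model and the theorem, which is
proved in Section~\ref{sec:clt}. Section~\ref{sec:discussion} comments
on the hypotheses and the reach of the method.
Appendix~\ref{sec:birth} contains a calculation for a single birth
process.

\section{Model and results}\label{sec:model}
\subsection{Sequential attachment}
Let $m\ge1$ be an integer and let $\delta>-m$. The graph starts with
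$m$ parallel edges between vertices $1$ and $2$. Each vertex $t\ge3$
then attaches $m$ edges, one after another, to vertices $v<t$. Given
the past, its $i$th edge goes to $v$ with probability
\begin{equation}\label{eq:attachment}
 \frac{D_v(t,i-1)+\delta}{W_{t,i}},\qquad
 W_{t,i}=(2m+\delta)(t-1)-2m+i-1,
\end{equation}
where $D_v(t,i-1)$ is the current degree of $v$. The number $W_{t,i}$
is the sum of the numerators over $v<t$. We write $D_v(n)$ for the
degree of $v$ once vertex $n$ has placed all its edges, and set
\[
 p=2+\frac\delta m>1,\qquad \alpha=\frac1p,\qquad
 r=m+\delta=m(p-1),\qquad \beta^p=\frac{\Gamma(r+p)}{\Gamma(r)}.
\]
If $D_{(1)}\ge\cdots\ge D_{(n)}$ are the degrees at time $n$, the Hill
estimator at rank $k<n$ is
\[
 \widehat\alpha_n(k)=\frac1k\sum_{j=1}^k\log\frac{D_{(j)}}{D_{(k+1)}}.
\]

\subsection{The central limit theorem}
With $\Gamma(r,x)=\int_x^\infty y^{r-1}e^{-y}\dd y$, put
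\[
 \Lambda_{m,\delta}=\frac1{p\Gamma(r)\Gamma(r+p)}
       \int_0^\infty x^{p-1}\Gamma(r,x)^2\dd x,\qquad
 V_m(\delta)=\alpha^2-(1+1/m)\Lambda_{m,\delta}.
\]
The following two statements are due to \citet{Wang26a}.

\begin{theorem}\label{thm:clt}
Fix $m\ge1$ and $\delta>-m$. For any deterministic integers
$1\le k_n<n$ such that
\begin{equation}\label{eq:rate}
 k_n\to\infty,\qquad \sqrt{k_n}\,(k_n/n)^\alpha\to0,
\end{equation}
we have
$\sqrt{k_n}\{\widehat\alpha_n(k_n)-\alpha\}\convd N(0,V_m(\delta))$.
\end{theorem}

\begin{corollary}\label{cor:variance}
The limiting variance satisfies $0<V_m(\delta)<\alpha^2$.
\end{corollary}

\section{Proof of the central limit theorem}\label{sec:clt}
We first work with a deterministic threshold. Let $d=d_n$ be positive
integers such that
\begin{equation}\label{eq:threshold}
 \lambda:=n(\beta/d)^p\to\infty,\qquad \sqrt\lambda/d\to0.
\end{equation}
Then $d\to\infty$ and $n/\lambda\to\infty$, and we take $n$ so large
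that $d\ge2m$ and $\lambda\ge1$. Constants $C$ do not depend on $n$.
Inequalities between vectors are meant coordinatewise. Define
$f=(f_0,f_1)^\top$ and $S_n$ by
\[
 f_0(j)=\one\{j>d\},\qquad f_1(j)=\one\{j>d\}\log\frac jd,\qquad
 S_n=\frac1{\sqrt\lambda}
     \Big\{\sum_{v=1}^nf(D_v(n))-\lambda(1,\alpha)^\top\Big\}.
\]
The limit of $S_n$ involves the function $\phi=(\phi_0,\phi_1)^\top$
given by
\[
 \phi_0(u)=\frac{\Gamma(r,\beta u^\alpha)}{\Gamma(r)},\qquad
 \phi_1(u)=\alpha\int_u^\infty\phi_0(x)\frac{\dd x}x,\qquad u>0,
\]
and the matrices
\[
 \Sigma=\begin{pmatrix}1&\alpha\\ \alpha&2\alpha^2\end{pmatrix},\qquad
 \Phi=\int_0^\infty\phi(u)\phi(u)^\top\dd u.
\]

\begin{proposition}\label{prop:fixed}
Under~\eqref{eq:threshold}, $S_n\convd(Z_0,Z_1)^\top$, a centered normal
vector with covariance matrix $\Sigma-(1+1/m)\Phi$.
\end{proposition}

Let $B$ be the right-continuous pure-birth process that starts at $m$
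and leaves state $j$ at rate $j+\delta$. Set $B(s)=m$ for $s<0$, and put
\[
 s_n(u)=\alpha\log\frac n{\lambda u},\qquad
 \phi^{(n)}(u)=\E f\{B(s_n(u))\},\qquad \omega(u)=-u\phi'(u).
\]
Appendix~\ref{sec:birth} derives the following facts from the negative
binomial law of $B(s)$.

\begin{lemma}\label{lem:birth}
There are functions $\omega^{(n)}$ on $(0,\infty)$ such that
\begin{equation}\label{eq:omega}
 \phi^{(n)}(u)=\int_u^\infty\omega^{(n)}(x)\frac{\dd x}x,\qquad
 0\le\omega^{(n)}(u)\le\frac C{(1+u)^2},
\end{equation}
and $\omega^{(n)}\to\omega$ and $\phi^{(n)}\to\phi$ locally uniformly.
For $s\le s'$ and $\ell\in\{0,1\}$, the increment
$\Delta=f_\ell(B(s'))-f_\ell(B(s))$ satisfies
\begin{equation}\label{eq:increment}
 \E\Delta^2\le C(1+s'-s)\,\E\Delta.
\end{equation}
\end{lemma}

We shall twice pass to the limit in a Riemann sum. Suppose that $g_n$
converges locally uniformly on $(0,\infty)$ to a continuous $g$, and
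that one nonincreasing integrable function bounds every $|g_n|$. By
dominated convergence,
\begin{equation}\label{eq:riemann}
 \frac1\lambda\sum_{v=1}^ng_n(v/\lambda)
 =\int_0^{n/\lambda}g_n(\lceil\lambda u\rceil/\lambda)\dd u
 \longrightarrow\int_0^\infty g(u)\dd u.
\end{equation}

\subsection{The embedding and its clock}
Take independent copies $B_1,B_2,\ldots$ of $B$, and start the first two
at time $T_1=T_2=0$. For $t\ge3$, let $T_t$ be the time of the $m$th
jump after $T_{t-1}$ among the processes $B_v(\cdot-T_v)$, $v<t$. Each
of these $m$ jumps creates an edge from $t$ to the vertex whose process
jumped. Start $B_t$ at time $T_t$. We call $(T_t)$ the clock.

\begin{lemma}\label{lem:embedding}
The resulting graph has the law~\eqref{eq:attachment}, and
$D_v(n)=B_v(T_n-T_v)$. The waiting times between successive edges are
independent exponential variables with rates $W_{t,i}$, and the clock
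is independent of the graph.
\end{lemma}

\begin{proof}
Condition on the history up to the edge preceding the $i$th edge of
vertex $t$. The residual holding times of the running processes are
independent and exponential, with rates $D_v(t,i-1)+\delta$. Their
minimum has rate $W_{t,i}$ and is independent of the index attaining
it, which has the law~\eqref{eq:attachment}. The first of these
conditional laws does not depend on the history, and the second depends
only on the earlier edges. Hence the joint law of waiting times and
edges factorizes as claimed. The formula for $D_v(n)$ holds by
construction.
\end{proof}

The age $T_n-T_v$ is close to $\alpha\log(n/v)=s_n(v/\lambda)$. Define
the normalized error $Y_n$ by
\begin{equation}\label{eq:age}
 T_n-T_v=s_n(v/\lambda)+\frac\alpha{\sqrt\lambda}Y_n(v/\lambda),
 \qquad1\le v\le n.
\end{equation}
Interpolate $Y_n$ linearly between these points, and keep it constant
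to the left of $1/\lambda$ and to the right of $n/\lambda$, where it
vanishes. Let
\[
 w(u)=\max(1,u^{-3/4}),\qquad \|y\|=\sup_{u>0}\frac{|y(u)|}{w(u)},\qquad
 R(y)=\int_0^\infty y(u)\omega(u)\dd u.
\]
By~\eqref{eq:omega}, the linear map $R$ is bounded for this norm. Write
$\mathcal C$ for the separable Banach space of continuous functions $y$
on $(0,\infty)$ such that $y/w$ tends to zero at $0$ and at $\infty$.

We use the invariance principle of \citet{Pro56} in the following form.
Consider a triangular array whose rows consist of independent centered
variables. Suppose that the row sums of the variances tend to
$\sigma^2\in(0,\infty)$ and those of the fourth moments tend to zero.
Then the polygonal partial-sum process, with time measured by
accumulated variance, converges in distribution in the uniform norm to
a standard Brownian motion $\mathbb W$ stopped at time $\sigma^2$.

\begin{lemma}\label{lem:clock}
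Let $Y(u)=\mathbb W\{1/(mu)\}$. Then $Y_n\convd Y$ in $\mathcal C$, and
$R(Y_n)\convd N(0,\Phi/m)$.
\end{lemma}

\begin{proof}
We have $Y_n(v/\lambda)=\sqrt\lambda\sum_{v<t\le n}\eta_t$, where the
variables $\eta_t=p(T_t-T_{t-1})-\log\{t/(t-1)\}$ are independent. For
$t\ge3$, $p(T_t-T_{t-1})$ is a sum of $m$ independent exponential
variables with means $p/W_{t,i}=(mt)^{-1}+O(t^{-2})$. Therefore
\begin{equation}\label{eq:eta}
 \E\eta_t=O(t^{-2}),\qquad \Var\eta_t=\frac1{mt^2}+O(t^{-3}),\qquad
 \E\eta_t^4=O(t^{-4}).
\end{equation}
Fix $b>0$ and list the variables $\sqrt\lambda\,\eta_t$ in the order
$t=n,n-1,\ldots,\lfloor b\lambda\rfloor+1$. The absolute values of
their means sum to $O(\lambda^{-1/2})$, and their fourth moments sum to
$O(\lambda^{-1})$. Moreover,
$\lambda\sum_{\lambda u<t\le n}\Var\eta_t\to1/(mu)$ uniformly in
$u\ge b$. The invariance principle thus gives
$Y_n(\cdot\vee b)\convd Y(\cdot\vee b)$ in the uniform norm, and hence
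in $\mathcal C$.

Doob's inequality and~\eqref{eq:eta} give
$\E\sup_{u\ge b}Y_n(u)^2\le C/b$ for all $b>0$ and all $n$. Take
$b=2^{-J}$ and split $(0,b]$ into dyadic intervals to get
\[
 \E\|Y_n-Y_n(\cdot\vee b)\|^2
 \le4\,\E\sup_{u\le b}\frac{Y_n(u)^2}{w(u)^2}
 \le C\sum_{j\ge J}2^{-3j/2}\,2^{j+1}\le C\sqrt b.
\]
The same bounds hold for $Y$, and they show that $Y\in\mathcal C$
almost surely. Testing against bounded Lipschitz functions on
$\mathcal C$ and letting $b\downarrow0$ proves $Y_n\convd Y$.

It follows that $R(Y_n)\convd R(Y)$, a centered normal vector with
covariance matrix
\[
 \iint\frac{\omega(u)\omega(u')^\top}{m(u\vee u')}\dd u\dd u'
 =\frac1m\iint(u\wedge u')\,\phi'(u)\phi'(u')^\top\dd u\dd u'
 =\frac\Phi m.
\]
The last step uses
$u\wedge u'=\int_0^\infty\one\{x<u\}\one\{x<u'\}\dd x$.
\end{proof}

\subsection{Independent degrees at deterministic ages}
Omitting the error in~\eqref{eq:age} gives the independent variables
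$\widetilde D_v=B_v\{\alpha\log(n/v)\}$. Define $\widetilde S_n$ like
$S_n$, with $\widetilde D_v$ in place of $D_v(n)$.

\begin{lemma}\label{lem:independent}
Under~\eqref{eq:threshold}, $\widetilde S_n\convd N(0,\Sigma-\Phi)$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the time at which $B$ leaves state $j$. Then
$\PP(\widetilde D_v>j)=\PP(v\le ne^{-p\tau_j})$, and so
$\sum_v\PP(\widetilde D_v>j)=\E\lfloor ne^{-p\tau_j}\rfloor$. Since
$\tau_j$ is a sum of independent exponential variables, Stirling's
formula gives
\[
 \E e^{-p\tau_j}=\prod_{i=m}^j\frac{i+\delta}{i+\delta+p}
 =\beta^p\frac{\Gamma(j+1+\delta)}{\Gamma(j+1+\delta+p)}
 =(\beta/j)^p\{1+O(1/j)\}.
\]
Put $M(x)=\sum_v\PP(\widetilde D_v>dx)$. Taking $j=\lfloor dx\rfloor$
and using $0\le z-\lfloor z\rfloor\le z^{1/4}$ with Jensen's
inequality, we find, uniformly in $x\ge1$,
\[
 |M(x)-\lambda x^{-p}|\le C(\lambda/d+\lambda^{1/4})\,x^{-p/4}
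 =o(\sqrt\lambda)\,x^{-p/4}.
\]
Thus $\sum_v\E f_0(\widetilde D_v)=M(1)=\lambda+o(\sqrt\lambda)$ and,
for $q=1,2,3$,
\[
 \sum_v\E f_1(\widetilde D_v)^q
 =\int_1^\infty q(\log x)^{q-1}M(x)\frac{\dd x}x
 =q!\,\alpha^q\lambda+o(\sqrt\lambda).
\]
In particular $\E\widetilde S_n\to0$. Because $f_0^2=f_0$ and
$f_0f_1=f_1$, the covariance matrix of $\widetilde S_n$ is
\[
 \Sigma+o(1)-\frac1\lambda\sum_{v=1}^n
       \phi^{(n)}(v/\lambda)\phi^{(n)}(v/\lambda)^\top
 \longrightarrow\Sigma-\Phi.
\]
Here~\eqref{eq:riemann} applies because the bound
$\phi^{(n)}(u)\le C\int_u^\infty(1+x)^{-2}\dd x/x$ is nonincreasing and
square integrable. The third absolute moments of the normalized
summands add up to $O(\lambda^{-1/2})$, so Lyapunov's central limit
theorem completes the proof.
\end{proof}

\subsection{Linearization and removal of the clock}
The process $Y_n$ is a function of the $B_v$. We avoid this dependence
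by treating deterministic shifts of the ages first and then enclosing
$Y_n$ between two such shifts. The second step is the bracketing
argument familiar from Glivenko--Cantelli theorems
\citep[see][\S19.2]{vdV98}.

\begin{lemma}\label{lem:linear}
Under~\eqref{eq:threshold}, $S_n-\widetilde S_n-R(Y_n)\convp0$.
\end{lemma}

\begin{proof}
We argue for one coordinate of $f$ and omit its index. For a continuous
function $y$ with $\|y\|<\infty$, set
\[
 \Delta_v=f\Big\{B_v\Big(s_n(v/\lambda)
       +\frac\alpha{\sqrt\lambda}y(v/\lambda)\Big)\Big\}
       -f(\widetilde D_v),\qquad
 R_n(y)=\frac1{\sqrt\lambda}\sum_{v=1}^n\Delta_v.
\]
By~\eqref{eq:age}, $S_n-\widetilde S_n=R_n(Y_n)$. Both $R_n(y)$ and
$R(y)$ are nondecreasing in $y$.

Let $y$ be deterministic. Since $s_n(u)+\alpha h=s_n(ue^{-h})$,
equation~\eqref{eq:omega} gives
\[
 \E\Delta_v=\frac{g_n(v/\lambda)}{\sqrt\lambda},\qquad
 g_n(u)=y(u)\int_0^1\omega^{(n)}
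          \big(ue^{-\theta y(u)/\sqrt\lambda}\big)\dd\theta.
\]
We have $g_n\to y\omega$ locally uniformly. Also
$|g_n(u)|\le C\min(u^{-3/4},u^{-2})$, with $C$ depending on $\|y\|$,
by~\eqref{eq:omega} and the boundedness of $y$ on $[1,\infty)$. Hence
$\E R_n(y)\to R(y)$ by~\eqref{eq:riemann}. Each $\Delta_v$ has a
deterministic sign, so the same bound gives
$\sum_v\E|\Delta_v|=\sum_v|\E\Delta_v|\le C\sqrt\lambda$. The
$\Delta_v$ are independent, and no age is shifted by more than
$\|y\|w(1/\lambda)/\sqrt\lambda=\|y\|\lambda^{1/4}$.
By~\eqref{eq:increment},
\[
 \Var R_n(y)\le\frac{C\lambda^{1/4}}\lambda\sum_v\E|\Delta_v|
 \le C\lambda^{-1/4}.
\]
Thus $R_n(y)\convp R(y)$ for every fixed $y$.

Now let $\varepsilon>0$. Since $\mathcal C$ is separable, there are
$y_1,\ldots,y_J\in\mathcal C$ such that
$\PP(\min_j\|Y-y_j\|<\varepsilon)>1-\varepsilon$. This event is defined
by an open set, so Lemma~\ref{lem:clock} gives the same inequality for
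$Y_n$ when $n$ is large. If $\|Y_n-y_j\|<\varepsilon$ for some $j$, then
$y_j-\varepsilon w\le Y_n\le y_j+\varepsilon w$, and monotonicity yields
\[
 |R_n(Y_n)-R(Y_n)|\le2\varepsilon R(w)
 +\max_{j,\pm}|R_n(y_j\pm\varepsilon w)-R(y_j\pm\varepsilon w)|.
\]
The maximum involves finitely many deterministic functions and tends to
zero in probability. As $R(w)<\infty$ and $\varepsilon$ is arbitrary,
the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The vector $S_n$ is a function of the graph, and $R(Y_n)$ is a function
of the clock. They are independent by Lemma~\ref{lem:embedding}. For
$\theta\in\R^2$, Lemma~\ref{lem:linear} therefore gives
\[
 \E e^{\mathrm i\theta^\top\widetilde S_n}
 =\E e^{\mathrm i\theta^\top S_n}\;
  \E e^{-\mathrm i\theta^\top R(Y_n)}+o(1).
\]
The left side tends to $\exp\{-\theta^\top(\Sigma-\Phi)\theta/2\}$ by
Lemma~\ref{lem:independent}. The second factor on the right tends to
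$\exp\{-\theta^\top\Phi\theta/(2m)\}\ne0$ by Lemma~\ref{lem:clock}.
Dividing,
\[
 \E e^{\mathrm i\theta^\top S_n}\longrightarrow
 \exp\big[-\tfrac12\theta^\top\{\Sigma-(1+1/m)\Phi\}\theta\big].
\]
The limit is at most one, so the matrix is nonnegative definite.
L\'evy's continuity theorem proves the proposition.
\end{proof}

\subsection{The random threshold}
We now apply the classical inversion between order statistics and
exceedance counts. Write $k=k_n$ and $a=\beta(n/k)^\alpha$. Then
$\sqrt k\{\widehat\alpha_n(k)-\alpha\}=H_n-Q_n$, where
\[
 Q_n=\sqrt k\log\frac{D_{(k+1)}}a,\qquad
 H_n=\frac1{\sqrt k}\sum_{j=1}^k\Big(\log\frac{D_{(j)}}a-\alpha\Big).
\]

\begin{lemma}\label{lem:threshold}
Under~\eqref{eq:rate}, $(Q_n,H_n)\convd(\alpha Z_0,Z_1)$.
\end{lemma}

\begin{proof}
Fix $z\ne0$ and choose $d=\lfloor ae^{z/\sqrt k}\rfloor$.
Condition~\eqref{eq:rate} gives $\sqrt k/a\to0$, so
\[
 \sqrt k\log(d/a)\to z,\qquad
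 \lambda=k(a/d)^p=k-pz\sqrt k+o(\sqrt k).
\]
In particular~\eqref{eq:threshold} holds. With $N=\sum_vf_0(D_v(n))$
and $L=\sum_vf_1(D_v(n))$, Proposition~\ref{prop:fixed} becomes
\begin{equation}\label{eq:shifted}
 \frac1{\sqrt k}\big(N-k,\;L+k\log(d/a)-\alpha k\big)
 \convd(Z_0-pz,\,Z_1).
\end{equation}
Degrees are integers, so $\{Q_n\le z\}=\{D_{(k+1)}\le d\}=\{N\le k\}$,
with or without ties. A centered normal law has no atom outside the
origin, and hence $\PP(Q_n\le z)\to\PP(\alpha Z_0\le z)$. This holds
for every $z\ne0$, so $Q_n$ is tight.

The sums $L=\sum_{j\le N}\log(D_{(j)}/d)$ and
$\sum_{j\le k}\log(D_{(j)}/d)$ differ by $|N-k|$ terms. In each of these
terms $D_{(j)}$ lies between $d$ and $D_{(k+1)}$. Therefore
\[
 \Big|L-\sum_{j\le k}\log\frac{D_{(j)}}d\Big|
 \le|N-k|\,\Big|\log\frac{D_{(k+1)}}d\Big|
 =O_p(\sqrt k)\,O_p(1/\sqrt k)=O_p(1).
\]
The second coordinate in~\eqref{eq:shifted} is thus $H_n+o_p(1)$. For
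all nonzero $z$ and $z'$ we conclude that
\[
 \PP(Q_n\le z,\,H_n\le z')=\PP(N\le k,\,H_n\le z')
 \longrightarrow\PP(\alpha Z_0\le z,\,Z_1\le z').\qedhere
\]
\end{proof}

\subsection{Evaluation of the limiting variance}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:threshold}, $H_n-Q_n\convd Z_1-\alpha Z_0$. This
variable is centered and normal, with variance
\[
 \alpha^2-(1+1/m)\int_0^\infty(\phi_1-\alpha\phi_0)^2\dd u.
\]
Since $u\phi_1'=-\alpha\phi_0$, the integrand equals
$(u\phi_1^2)'+\alpha^2\phi_0^2$. The function $u\phi_1^2$ vanishes at
both ends, because $\phi_1(u)$ is $O(\log(1/u))$ at zero and
$O(u^{-2})$ at infinity. Substituting $x=\beta u^\alpha$, the integral
is therefore
\[
 \alpha^2\int_0^\infty\phi_0(u)^2\dd u
 =\frac\alpha{\beta^p\Gamma(r)^2}\int_0^\infty x^{p-1}\Gamma(r,x)^2\dd x
 =\Lambda_{m,\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
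Here we follow \citet{Wang26a}. If $G$ and $G'$ are independent Gamma
variables of shape $r$ and scale one, then
$\phi_0(u)^2=\PP(G\wedge G'>\beta u^\alpha)$ and $\beta^p=\E G^p$. Hence
\[
 0<\frac{\Lambda_{m,\delta}}{\alpha^2}=\frac{\E(G\wedge G')^p}{\E G^p}
 <\frac{\E G^{p-1}\,\E G'}{\E G^p}=\frac r{r+p-1}=\frac m{m+1}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}
Each matrix in the covariance $\Sigma-\Phi-\Phi/m$ has its own source.
The first is the covariance for an iid Pareto sample. The second
appears because the independent variables $\widetilde D_v$ have
different means. The third is the covariance of the clock term, which
is present in $\widetilde S_n$ and absent from $S_n$. Its factor $1/m$
arises because the time between two vertices is a sum of $m$
independent exponential variables with almost equal means. This
explains the ratio between the two variance reductions that
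\citet{Wang26a} found by evaluating them separately.

The rate condition in~\eqref{eq:rate} serves two purposes beyond
ensuring $k_n/n\to0$. It removes the bias of order $\lambda/d$ in
Lemma~\ref{lem:independent}, and it permits the rounding of the
threshold in Lemma~\ref{lem:threshold}. No step distinguishes between
positive and negative offsets or requires a minimal growth rate of
$k_n$.

The method depends on the total weight being deterministic, since this
makes the clock independent of the graph. It never computes a moment of
a degree statistic of the graph itself. Accordingly, it does not give
the bounds on expected degree counts or the finite-sample variance
inequality that \citet{Wang26a} obtains on the way to the theorem.

\appendix
\section{A single birth process}\label{sec:birth}
The forward equations for $B$ have the standard solution
\begin{equation}\label{eq:negbin}
 \PP\{B(s)=j\}=\frac{\Gamma(j+\delta)}{\Gamma(r)\,(j-m)!}\,
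       e^{-rs}(1-e^{-s})^{j-m},\qquad j\ge m,\ s\ge0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:birth}]
The generator of $B$ is $\mathcal Ag(j)=(j+\delta)\{g(j+1)-g(j)\}$.
Uniformly in $j$,
\begin{equation}\label{eq:generator}
 \mathcal Af_0(j)=(d+\delta)\one\{j=d\},\qquad
 \mathcal Af_1(j)=\{1+O(1/d)\}\one\{j\ge d\}.
\end{equation}
For fixed $d$ these functions are bounded, and they vanish at $m$.
Dynkin's formula gives
$\E f(B(s))=\int_{-\infty}^s\E\mathcal Af(B(t))\dd t$. The substitution
$t=s_n(x)$ turns this into the identity in~\eqref{eq:omega}, with
$\omega^{(n)}(u)=\alpha\,\E\mathcal Af\{B(s_n(u))\}$.

Put $x=\beta u^\alpha$, so that $e^{-s_n(u)}=x/d$.
By~\eqref{eq:negbin},
\[
 \omega_0^{(n)}(u)=\frac\alpha{\Gamma(r)}\cdot
 \frac{\Gamma(d+\delta+1)}{d^{\,r}\,\Gamma(d-m+1)}\cdot
 x^r(1-x/d)_+^{d-m}.
\]
The middle factor tends to one. Hence $\omega_0^{(n)}(u)$ converges
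locally uniformly to $\alpha x^re^{-x}/\Gamma(r)=\omega_0(u)$. Since
$d\ge2m$, it is at most $Cx^re^{-x/2}\le C(1+u)^{-2}$. Integration shows
that $\phi_0^{(n)}\to\phi_0$ locally uniformly, and that the
probability $\phi_0^{(n)}(u)$ is at most $\min(1,Cu^{-2})$.
By~\eqref{eq:generator},
\[
 \omega_1^{(n)}=\{1+O(1/d)\}
       \Big(\alpha\phi_0^{(n)}+\frac{\omega_0^{(n)}}{d+\delta}\Big).
\]
Thus $\omega_1^{(n)}$ obeys the bound in~\eqref{eq:omega} and converges
locally uniformly to $\alpha\phi_0=\omega_1$. A second integration gives
$\phi_1^{(n)}\to\phi_1$ locally uniformly.

For $\ell=0$, inequality~\eqref{eq:increment} holds because
$\Delta^2=\Delta$. For $\ell=1$, let
$A=\int_s^{s'}\mathcal Af_1(B(t))\dd t$, so that $0\le A\le C(s'-s)$
and $\E A=\E\Delta$. The difference $\Delta-A$ is an increment of the
Dynkin martingale. As the increments of $f_1$ lie in $[0,1]$,
\[
 \E(\Delta-A)^2
 =\E\int_s^{s'}(B(t)+\delta)\{f_1(B(t)+1)-f_1(B(t))\}^2\dd t\le\E A.
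\]
Consequently $\E\Delta^2\le2\E A+2\E A^2\le C(1+s'-s)\,\E\Delta$.
\end{proof}

\setlength{\bibsep}{2pt}
\begin{thebibliography}{99}
\bibitem[Athreya et~al.(2008)]{AGS08}
K.~B. Athreya, A.~P. Ghosh and S.~Sethuraman (2008).
Growth of preferential attachment random graphs via continuous-time
branching processes. \emph{Proc. Indian Acad. Sci. Math. Sci.} 118,
473--494.

\bibitem[Athreya and Karlin(1968)]{AK68}
K.~B. Athreya and S.~Karlin (1968).
Embedding of urn schemes into continuous time Markov branching
processes and related limit theorems. \emph{Ann. Math. Statist.} 39,
1801--1817.

\bibitem[Banerjee and Huang(2021)]{BH21}
S.~Banerjee and X.~Huang (2021).
Degree centrality and root finding in growing random networks.
arXiv:2105.14087.

\bibitem[Barab\'asi and Albert(1999)]{BA99}
A.-L. Barab\'asi and R.~Albert (1999).
Emergence of scaling in random networks. \emph{Science} 286, 509--512.

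\bibitem[Bollob\'as et~al.(2001)]{BRST01}
B.~Bollob\'as, O.~Riordan, J.~Spencer and G.~Tusn\'ady (2001).
The degree sequence of a scale-free random graph process.
\emph{Random Structures Algorithms} 18, 279--290.

\bibitem[Einmahl and He(2023)]{EH23}
J.~H.~J. Einmahl and Y.~He (2023).
Extreme value inference for heterogeneous power law data.
\emph{Ann. Statist.} 51, 1331--1356.

\bibitem[Hill(1975)]{Hill75}
B.~M. Hill (1975).
A simple general approach to inference about the tail of a
distribution. \emph{Ann. Statist.} 3, 1163--1174.

\bibitem[Kesten and Lee(1996)]{KL96}
H.~Kesten and S.~Lee (1996).
The central limit theorem for weighted minimal spanning trees on random
points. \emph{Ann. Appl. Probab.} 6, 495--527.

\bibitem[Penrose and Yukich(2001)]{PY01}
M.~D. Penrose and J.~E. Yukich (2001).
Central limit theorems for some graphs in computational geometry.
\emph{Ann. Appl. Probab.} 11, 1005--1041.

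\bibitem[Prokhorov(1956)]{Pro56}
Yu.~V. Prokhorov (1956).
Convergence of random processes and limit theorems in probability
theory. \emph{Theory Probab. Appl.} 1, 157--214.

\bibitem[van~der Vaart(1998)]{vdV98}
A.~W. van~der Vaart (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang(2026a)]{Wang26a}
T.~Wang (2026a).
Asymptotic normality of the Hill estimator in linear preferential
attachment. arXiv preprint, October 2026.

\bibitem[Wang(2026b)]{Wang26b}
T.~Wang (2026b).
Automatic threshold selection leaves finite-degree bias in network
power-law fits. arXiv:2611.16817.

\bibitem[Wang and Resnick(2019)]{WR19}
T.~Wang and S.~I. Resnick (2019).
Consistency of Hill estimators in a linear preferential attachment
model. \emph{Extremes} 22, 1--28.
\end{thebibliography}
\end{document}
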